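# Exact Group Recovery Below $n^{3/2}$ Observations with Narrow or Nonnegative Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyperCube model represents table symbols by matrices. With $n\times n$ slices, its exact global minimizers are known to recover every group of order $n$ from $\mathcal O(n^{3/2}\sqrt{\log n})$ random products. We show that the exponent $3/2$ falls once the slices are restricted, with the regularizer unchanged. If the output slices are required to be entrywise nonnegative, $\mathcal O(n^{4/3}\log n)$ expected observations recover every finite group with high probability. For unrestricted $d\times d$ slices, $\widetilde{\mathcal O}(nd^{2/3})$ observations force every minimizer of the positive program to be a representation of the target, although the model has $3nd^2$ parameters. A minimizer that classifies one observed pair correctly then recovers the table. At suitable widths this gives the sharp threshold $(1+o(1))n\log n$ for cyclic, dihedral, symmetric and alternating groups, and order $n\log n$ for all Abelian groups. The main tool is a deterministic theorem: on an expanding mask, an irreducible solution is identified by small corners of its output slices. All recovery results concern exact global minimizers and noiseless Bernoulli masks. The threshold for unrestricted $n\times n$ slices remains open.

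## 1 Introduction and motivation

How many products must a differentiable model see before it learns a group law? Anonymous (2027) study this question for the HyperCube factorization with gradient-sensitivity regularization. They prove that about $n\log n$ random products make every minimizer unitary up to scale, and that $\mathcal O(n^{3/2}\sqrt{\log n})$ products make every minimizer correct. They ask whether the larger order is necessary.

Their proof deduces missing products from observed ones by cancellation, so it works for matrices of every size. It relies on comparison graphs of expected degree $\bar m^2/n^3$, where $\bar m$ is the expected number of observations. When $\bar m=o(n^{3/2})$, almost every vertex of those graphs is isolated.

Recovery need not come from deduction, however. It is enough that the observed equations have no wrong solution among the matrices available to the model. We count the solutions of a first batch of equations and show that a second batch eliminates every wrong one.

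The count is the difficult step. With $d\times d$ slices, a direct volume argument asks for $nd^2$ observations. Some groups have no faithful representation of dimension much below $\sqrt n$, so that bound can be as large as the table. We reduce $d^2$ to $d^{2/3}$, up to logarithms.

### 1.1 Summary of results

The following hold with high probability, simultaneously for all exact global minimizers.

- **Width–sample bound.** At width $d\le n$, every minimizer of the positive program is a representation of the target once
$$\bar m\ \ge\ \max\Big\{(1+\varepsilon)n\log n,\ \ K_\varepsilon\, n\min\{d,\ d^{2/3}\log^{4/3}n\}\Big\}$$
(Theorem 6).
- **Recovery at the coverage threshold.** Narrow minimizers that classify one observed pair correctly recover cyclic, dihedral, symmetric and alternating groups from $(1+\varepsilon)n\log n$ observations. The constant is optimal. They recover all Abelian groups from $\mathcal O(n\log n)$ observations (Corollary 7). These classes include every benchmark family of Anonymous (2027).
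- **Exponent $4/3$ for all groups.** The original regularized objective, at the original width $n$, recovers every group from $\mathcal O(n^{4/3}\log n)$ observations when its output slices are nonnegative. Block-diagonal output slices give the same exponent (Theorem 8).
- **Random groups.** At density $\delta\in(1/3,1/2)$, a random triangular group on $n$ letters has no nontrivial unitary representation of dimension below $n^{3(3\delta-1)/2-o(1)}$ (Corollary 9).

**Scope.** We do not settle the question for unrestricted $n\times n$ slices. There we prove only that a wrong minimizer must contain a large irreducible block (Theorem 8(iii)). We make no claim about finding minimizers efficiently.

## 2 Related work

**Operator-valued factorization.** Huh (2025) introduced the model, and Huh et al. (2025) characterized its minimizers on full tables. We use their matrix inequality and its consequences for partial tables, due to Anonymous (2027). Huh (2026) asks for an $\mathcal O(n\log n)$ guarantee for a related flatness regularizer.

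**Reconstruction of groups.** Balister et al. (2026) show that about $\frac13n\log n$ random entries identify a table among all group tables on the same $n$ labels. Their candidates are groups of order $n$ from the outset. A HyperCube solution need not generate a finite group at all, so their count does not apply. The scheme of counting candidates and testing them on fresh samples is standard, and their proof also uses it.

**Random groups and complexes.** Kozma and Lubotzky (2019) show that, in each fixed dimension and over every field, representations of Gromov random groups have image of order at most two. They count with Bézout's theorem in all matrix entries. Meshulam (2013) excludes small finite quotients of fundamental groups of random 2-complexes.

**Spectral rigidity.** Lemma 2 is a form of the method of Garland (1973), Żuk (2003) and Oppenheim (2018). Lemma 3 uses a Fourier argument in the style of Gowers and Hatami (2017). Spectral gaps bound the number of $d$-dimensional representations by packing (Wassermann, 1991; de la Harpe et al., 1993), which gives $\exp(\mathcal O(nd^2))$ here. Theorem 4 gains the fourth power of the expansion parameter in that exponent, up to logarithms and an additive term.

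## 3 Problem setting

### 3.1 Completion task

Let $G$ be a group of order $n\ge3$. A Bernoulli-$p$ mask $\Omega\subseteq G^2$ contains each pair independently with probability $p$, and $\bar m=pn^2$. We identify an observed pair $(a,b)$ with the triple $(a,b,ab)$. The mask has *coverage* if every symbol occurs in each of the three positions. All results pass to group isotopes by relabeling. Logarithms are natural, and $\|\cdot\|$ is the operator norm.

### 3.2 Factorization and objectives

A tuple $\Theta=(A_a,B_b,C_c)$ of *width* $d$ consists of three families of complex $d\times d$ slices. Put
$$T_{abc}=\tfrac1d\operatorname{Tr}(A_aB_bC_c),\qquad r_{abc}=\tfrac1d\big(\|A_aB_b\|_F^2+\|B_bC_c\|_F^2+\|C_cA_a\|_F^2\big).$$
The *positive program* $(\mathrm P_+)$ minimizes $\sum_\Omega r_{a,b,ab}$ subject to $T_{a,b,ab}=1$ on $\Omega$. For $\lambda>0$, the *regularized objective* is
$$\mathcal J(\Theta)=\sum_{(a,b)\in\Omega}\Big[\sum_{c}\big|\mathbf 1_{\{ab=c\}}-T_{abc}\big|^2+\lambda\, r_{a,b,ab}\Big].$$
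For $d=n$ these are the programs of Anonymous (2027).

A tuple is *locked on* $\Omega$ if all its slices are unitary and $A_aB_bC_c=I$ for every $(a,b,c)\in\Omega$. Let $R_g$ be the permutation matrices of the left regular representation, and let $\Theta_{\rm reg}=(R_a,R_b,R_c^\dagger)$.

**Lemma 1** (Locking; Huh et al., 2025; Anonymous, 2027, Theorems 2–4)**.** *Suppose $\Omega$ has coverage.*

1. *At every width, the global minimizers of $(\mathrm P_+)$ are exactly the locked tuples.*
2. *Let $d=n$, and let $s_\lambda>0$ solve $s^3+2\lambda s=1$. Then $s_\lambda\Theta_{\rm reg}$ minimizes $\mathcal J$. Every minimizer is $s_\lambda\Theta$, where $\Theta$ is locked and $T_{abc}(\Theta)=\mathbf 1_{\{ab=c\}}$ for all $(a,b)\in\Omega$ and all $c$.*

Part 1 holds at every width because the Matrix AM–GM inequality does. It says that $T_{abc}=1$ implies $r_{abc}\ge3$, with equality exactly for unitary slices with product $I$. The all-identity tuple attains this bound.

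### 3.3 Symmetries and irreducible tuples

An *intertwiner* from $\Theta'$ to $\Theta$ is a triple of matrices satisfying
$$A_aX_2=X_1A'_a,\qquad B_bX_3=X_2B'_b,\qquad C_cX_1=X_3C'_c$$
for all $a,b,c$. The tuples are *gauge equivalent* if the $X_i$ can be chosen unitary.

For unitary tuples, choose a gauge in which one fixed $A$-slice and one fixed $B$-slice equal $I$. Then $X_1=X_2=X_3$, and ordinary representation theory applies. Every unitary tuple is equivalent to a direct sum of *irreducible* ones, and inequivalent irreducible tuples have no nonzero intertwiner.

A unitary tuple is *lawful* if it is locked on all of $G^2$, and *spurious* otherwise. In the gauge $A_e=B_e=I$, a lawful tuple has the form $(U_a,U_b,U_c^\dagger)$ for a representation $U$ of $G$. Hence
$$T_{abc}=\tfrac1d\operatorname{Tr}U_{abc^{-1}}.\tag{1}$$
Every spurious tuple has a spurious irreducible summand.

## 4 Identifiability and sample complexity

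### 4.1 Expansion and separation

In Lemma 2 and Theorem 4, $\Omega$ may be any finite multiset of triples from three alphabets of size $n$, with coverage.

Let $\pi_A,\pi_{AB},\dots$ be the marginals of a uniform triple of $\Omega$. Each pair of positions defines a bipartite *link graph* with one edge per triple. Put
$$L^{AB}_{ab}=\frac{\pi_{AB}(a,b)-\pi_A(a)\pi_B(b)}{\sqrt{\pi_A(a)\pi_B(b)}},\qquad \sigma(\Omega)=\max\{\|L^{AB}\|,\|L^{BC}\|,\|L^{CA}\|\}.$$
Thus $\sigma$ is the largest second singular value of the three normalized link graphs.

For two locked tuples, possibly of different widths, define
$$\mathcal A(X)=\sum_a\pi_A(a)\,A_aXA_a'^\dagger,$$
and define $\mathcal B,\mathcal C$ likewise. These operators act on matrices with the Frobenius norm.

**Lemma 2** (Separation)**.** *If $\sigma\le1/2$ and the two tuples have no nonzero intertwiner, then $\|\mathcal A\|,\|\mathcal B\|,\|\mathcal C\|\le2\sigma$.*

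Comparing a solution with the regular tuple shows that a wrong solution is wrong on many cells.

**Lemma 3** (Spurious tuples violate many products)**.** *Let $\Omega\subseteq G^2$ have coverage, $\sigma\le1/4$ and $\max_a\pi_A(a)\le M/n$. Every spurious tuple locked on $\Omega$, of any width, has $A_aB_bC_{ab}\ne I$ for at least $n^2/(4M)$ pairs.*

Both lemmas are proved in Appendix A.

### 4.2 Counting locked tuples

Let $N_d(\Omega)$ be the number of gauge classes of irreducible width-$d$ tuples locked on $\Omega$.

**Theorem 4** (Counting bound)**.** *There is an absolute constant $K$ such that, whenever $\sigma\le1/4$ and $d\le n$,*
$$\log N_d(\Omega)\le Kn\big(d\sigma^2\log^2n+\log n\big)^2.\tag{2}$$
*If $\sigma\le1/(4\sqrt d)$, then also*
$$\log N_d(\Omega)\le nd\log9.\tag{3}$$

*Proof idea.* Compress every output slice to a $k\times k$ corner with two Gaussian matrices. The corner of $A_aB_b$ on an observed pair depends only on the output symbol, so these corners form a signature with $nk^2$ entries.

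Expander mixing and Lemma 2 alone make signatures of inequivalent tuples nearly orthogonal when $k/d\gg\sigma$. But the compression also shrinks the mixing error by about $\sqrt{k/d}$, uniformly over the second tuple. It therefore suffices that $k/d\gg\sigma^2$, up to logarithms. Packing the signatures gives (2). The full proof is in Appendix B.

### 4.3 Passive recovery with narrow slices

Fix $\varepsilon\in(0,1]$. Write $\Omega=\Omega_1\cup\Omega_2$ with independent Bernoulli masks of rates
$$p_1=(1-\varepsilon/4)p,\qquad p_2=\frac{p-p_1}{1-p_1}\ge\frac{\varepsilon p}4 .$$
Put $\Delta=p_1n$, so that $\frac34\bar m\le n\Delta\le\bar m$.

**Lemma 5** (Two rounds)**.** *There are $\theta,K_1,\eta>0$, depending only on $\varepsilon$, such that the following hold for large $n$ and $\bar m\ge(1+\varepsilon)n\log n$.*

1. *With probability $1-\mathcal O(n^{-\varepsilon/4})$, all link degrees of $\Omega_1$ lie in $[\theta\Delta,4\Delta]$, and $\sigma(\Omega_1)\le K_1/\sqrt\Delta\le1/4$.*
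2. *Given such an $\Omega_1$, each spurious tuple locked on $\Omega_1$ is locked on $\Omega_2$ with probability at most $e^{-\eta n\Delta}$.*

The proof is in Appendix A.3.

**Theorem 6** (No narrow spurious solutions)**.** *For every $\varepsilon\in(0,1]$ there is $K_\varepsilon$ with the following property. Let $G$ be any group of order $n$, let $1\le d\le n$, and suppose*
$$\boxed{\ \bar m\ \ge\ \max\Big\{(1+\varepsilon)n\log n,\ \ K_\varepsilon\, n\min\{d,\ d^{2/3}\log^{4/3}n\}\Big\}\ }\tag{4}$$
*Then, with probability at least $1-K_\varepsilon n^{-\varepsilon/4}$, the mask has coverage and every tuple of width at most $d$ that is locked on it is lawful.*

*Proof.* By increasing $K_\varepsilon$ we may assume $n$ is large. Condition on $\Omega_1$ as in Lemma 5. We claim that, if $K_\varepsilon$ is large enough,
$$\log N_{d'}(\Omega_1)\le\tfrac12\eta n\Delta\qquad\text{for all }d'\le d.$$

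Suppose first that $d\le\log^4n$. Then (4) gives $\Delta\ge\frac34K_\varepsilon d$. Hence $\sigma\le1/(4\sqrt d)$, and (3) proves the claim.

Now suppose $d>\log^4n$. Then
$$\Delta\ge\tfrac34K_\varepsilon d^{2/3}\log^{4/3}n\ge\tfrac34K_\varepsilon\log^4n .$$
By (2),
$$\frac{\log N_{d'}(\Omega_1)}{n\Delta}\le 2K\Big(\frac{K_1^4d^2\log^4n}{\Delta^3}+\frac{\log^2n}{\Delta}\Big).$$
The right side tends to zero uniformly as $K_\varepsilon\to\infty$, which proves the claim.

Being locked is a gauge-invariant property. By Lemma 5(2), the probability that some spurious irreducible class of width at most $d$ survives $\Omega_2$ is at most $d\,e^{-\eta n\Delta/2}$. Decomposing into irreducible summands completes the proof. ∎

Call a minimizer of $(\mathrm P_+)$ *anchored* if, at some observed pair, the correct output is the unique maximizer of $\operatorname{Re}T_{abc}$. Any minimizer with zero training classification error is anchored.

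**Corollary 7** (Narrow recovery)**.** *Suppose $G$ has a faithful complex representation of dimension at most $d$. On the event of Theorem 6, anchored minimizers of width $d$ exist. For each of them and every $(a,b)\in G^2$, the unique maximizer of $c\mapsto\operatorname{Re}T_{abc}$ is $ab$.*

*Proof.* Every minimizer is lawful, so (1) applies. Its real part is at most $1$, with equality exactly when $abc^{-1}\in\ker U$. The correct output is therefore the unique maximizer at one pair if and only if $U$ is faithful, and then it is the unique maximizer at all pairs. A faithful unitary representation padded with trivial summands gives an anchored minimizer. ∎

For large $n$, this gives the following bounds.

| Target | Width | Sufficient $\bar m$ |
|---|---|---|
| Cyclic or dihedral | $2$ | $(1+\varepsilon)n\log n$ |
| $S_k$ or $A_k$ | $k=o(\log n)$ | $(1+\varepsilon)n\log n$ |
| Abelian | $\lfloor\log_2n\rfloor$ | $\mathcal O(n\log n)$ |
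| $\mathrm{PSL}_2(q)$ | $q+1$ | $\mathcal O(n^{11/9}\log^{4/3}n)$ |
| Any group | $\lfloor\sqrt{n\log_2n}\rfloor$ | $\mathcal O(n^{4/3}\log^{5/3}n)$ |

For the last row, add irreducible representations one at a time, each nontrivial on the current kernel. At most $\log_2n$ are needed, and their squared dimensions sum to at most $n$. Cauchy–Schwarz bounds their total dimension.

The first two rows have the optimal constant, and the third has the optimal order. Indeed, if $\bar m\le(1-\varepsilon)n\log n$, the probability that every table row is observed is $(1-(1-p)^n)^n\to0$. The slice of an unobserved row is unconstrained.

### 4.4 Passive recovery at full width

We return to $\mathcal J$ at width $n$. A minimizer *recovers* if $T_{abc}=s_\lambda^3\mathbf 1_{\{ab=c\}}$ on all of $G^3$.

**Theorem 8** (Recovery with exponent $4/3$)**.** *There are absolute constants $K,\eta>0$ such that, for every group of order $n$ and every $\lambda>0$, each statement below holds with probability $1-\mathcal O(n^{-1/4})$.*

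*(i) If $\bar m\ge Kn^{4/3}\log n$, every minimizer of $\mathcal J$ over tuples with entrywise nonnegative output slices $C_c$ recovers.*

*(ii) If $\bar m\ge Kn^{4/3}\log^{4/3}n$, every minimizer of $\mathcal J$ over tuples whose output slices are block diagonal, for some common partition into blocks of size at most $\sqrt n$, recovers.*

*(iii) If $\bar m\ge2n\log n$, every unrestricted minimizer of $\mathcal J$ either recovers or, after division by $s_\lambda$, has a spurious irreducible summand of width greater than $\eta(\bar m/n)^{3/2}/\log^2n$.*

*Proof.* Take $\varepsilon=1$ and work on the event of Lemma 5(1).

The set in (i) contains $s_\lambda\Theta_{\rm reg}$. The set in (ii) contains a gauge-equivalent copy, because irreducible representations of $G$ have dimension at most $\sqrt n$. So in all three cases every minimizer has the form $s_\lambda\Theta$ of Lemma 1(2).

If $\Theta$ is lawful, then (1) and the outputs at one observed pair give $\operatorname{Tr}U_g=n\mathbf 1_{\{g=e\}}$, so the minimizer recovers. Part (iii) now follows from Theorem 6 applied to the irreducible summands.

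For (i) and (ii), replace $(A_a,B_b)$ by $(A_aA_e^\dagger,A_eB_b)$, so that $A_e=I$. The $AB$ link graph is connected, and $A_aB_b=C_{ab}^\dagger$ along its edges. Hence every slice is a product of output slices and their inverses.

In (ii), all slices are therefore block diagonal. Theorem 6 with $d=\lfloor\sqrt n\rfloor$ makes each block lawful.

In (i), all slices are permutation matrices, since a nonnegative unitary matrix is one. Coverage and Lemma 1(2) give $\operatorname{Tr}(C_c^\dagger C_{c'})=0$ for $c\ne c'$. Proposition C.2 shows that at most $\exp(\mathcal O(n^2\log^3n/\Delta^2))$ gauge classes of such tuples are locked on $\Omega_1$. When $\Delta\ge\frac34Kn^{1/3}\log n$ and $K$ is large, a union bound with Lemma 5(2) eliminates all the spurious ones. ∎

### 4.5 Random triangular groups

The counting bound does not need a target group. Consider a group with $n/2$ generators and $m=\lfloor(n-1)^{3\delta}\rfloor$ independent uniform cyclically reduced relators of length three. For $\delta<1/2$ it is infinite with high probability (Żuk, 2003).

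**Corollary 9.** *There is an absolute $\eta>0$ such that, for fixed $\delta\in(1/3,1/2)$, with probability tending to one, every unitary representation of this group of dimension at most $\eta(m/n)^{3/2}/\log^3n$ is trivial.*

The proof is in Appendix D. Since the group is infinite, this conclusion cannot be reached by cancellation among the relators. It depends on the size of the matrices.

## 5 Conclusion

Under gradient-sensitivity regularization, the number of observations per symbol that suffices for recovery grows at most like the cube root of the number of entries in a slice, up to logarithms. For the standard benchmark families, narrow slices bring recovery down to the order of the coverage threshold. For arbitrary groups, nonnegativity of one factor family lowers the exponent from $3/2$ to $4/3$.

**Open questions.** *Unrestricted slices:* can a mask with $n^{3/2-\varepsilon}$ random cells admit a spurious irreducible solution of width at most $n$? *Near-linear recovery:* does $n^{1+o(1)}$ suffice in Theorem 8(i)? *Optimization:* what is the cost of finding these minimizers below $n^{3/2}$ observations?

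## A Proofs of separation and sampling

### A.1 Proof of Lemma 2

Put $\mathcal A_a(X)=A_aXA_a'^\dagger$, and define $\mathcal B_b,\mathcal C_c$ likewise. These operators are unitary, and $\mathcal A_a\mathcal B_b=\mathcal C_c^*$ on $\Omega$.

Let $t\le1$ be the largest of the three norms in the lemma. By cyclic symmetry assume $t=\|\mathcal C\|$. Choose unit vectors $x,z$ with $\langle x,\mathcal C^*z\rangle=t$. Let $u=\|\mathcal A^*x\|_F$ and $v=\|\mathcal Bz\|_F$, so that $u,v\le t$.

The vectors $\mathcal A_a^*x$ and $\mathcal B_bz$ have variances $1-u^2$ and $1-v^2$. Subtracting their means and applying $\|L^{AB}\|\le\sigma$ gives
$$t=\sum_{a,b}\pi_{AB}(a,b)\langle\mathcal A_a^*x,\mathcal B_bz\rangle\le uv+\sigma\sqrt{(1-u^2)(1-v^2)}\le uv+\sigma(1-uv).$$
Thus $t\le t^2+\sigma(1-t^2)$. If $t<1$, this yields $t\le\sigma(1+t)\le2\sigma$.

If $t=1$, the displayed inequality forces $u=v=1$. An average of unit vectors has norm one only if they all coincide. So $\mathcal A_a^*x=y$ for all $a$, $\mathcal B_bz=y'$ for all $b$, and $\mathcal C_c^*z=x$ for all $c$. Any observed triple gives $y=y'$. Then $(x,y,z)$ is a nonzero intertwiner, a contradiction. ∎

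### A.2 Proof of Lemma 3

A product violated in a summand is violated in the whole tuple, so we may assume $\Theta$ is irreducible. It has no nonzero intertwiner with $\Theta_{\rm reg}$, whose summands are all lawful. Put
$$\widehat A=\sum_a\pi_A(a)A_a\otimes R_a,\qquad \widehat B=\frac1n\sum_bB_b\otimes R_b,\qquad \widehat C=\frac1n\sum_cC_c\otimes R_c^\dagger.$$
Since $R_a$ is real, $\widehat A$ is the matrix of $\mathcal A$. Lemma 2 gives $\|\widehat A\|\le2\sigma$.

The identity $\operatorname{Tr}R_g=n\mathbf 1_{\{g=e\}}$ gives $\|\widehat B\|_F^2=\|\widehat C\|_F^2=d$, and
$$\Big|\sum_{a,b}\frac{\pi_A(a)}nT_{a,b,ab}\Big|=\frac1d\big|\operatorname{Tr}(\widehat A\widehat B\widehat C)\big|\le2\sigma.$$
Satisfied pairs have $T=1$, and all pairs have $\operatorname{Re}T\ge-1$. The violated pairs therefore have total weight at least $\frac12-\sigma\ge\frac14$. Each pair has weight at most $M/n^2$. ∎

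### A.3 Proof of Lemma 5

We have $\Delta\ge(1+\varepsilon/2)\log n$. Any two entries of $(a,b,ab)$ determine the third. Each link graph of $\Omega_1$ is therefore bipartite with independent edges of probability $p_1$.

Choose $\theta\in(0,1)$ with $(1+\varepsilon/2)(1-\theta+\theta\log\theta)\ge1+\varepsilon/4$. Chernoff's bounds give, for each symbol,
$$\Pr(\deg<\theta\Delta)\le e^{-\Delta(1-\theta+\theta\log\theta)}\le n^{-1-\varepsilon/4},\qquad \Pr(\deg>4\Delta)\le n^{-2}.$$
A union bound gives the degree estimates.

Let $W$ be the biadjacency matrix of a link graph. For independent edges and $\Delta\ge\log n$, one has $\|W-\mathbb EW\|=\mathcal O(\sqrt\Delta)$ with probability at least $1-1/n$ (Lei and Rinaldo, 2015, Theorem 5.2). The matrix $\mathbb EW$ has rank one. After normalization by the degrees, the second singular value is therefore at most $\|W-\mathbb EW\|/(\theta\Delta)$. This proves part 1.

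Lemma 3 now applies with $M=4/\theta$. A spurious tuple violates at least $\theta n^2/16$ pairs. The mask $\Omega_2$ misses all of them with probability at most
$$\exp(-p_2\theta n^2/16)\le\exp(-\varepsilon\theta n\Delta/64).\qquad∎$$

## B Proof of the counting bound

We use the volume bound that a $\rho$-separated subset of a ball of radius $r$ in $\mathbb C^D$ has at most $(1+2r/\rho)^{2D}$ points. Fix one representative of each irreducible class of width $d$, and write $L=L^{AB}$.

### B.1 Two direct packings

Associate with $\Theta$ the unit vector $(\sqrt{\pi_A(a)}A_ae_1)_a\in\mathbb C^{nd}$. By Lemma 2, the vectors of two different classes have inner product of modulus
$$\big|\operatorname{Tr}\mathcal A(e_1e_1^\dagger)\big|\le2\sigma\sqrt d.$$
If $\sigma\le1/(4\sqrt d)$, the vectors are $1$-separated. This proves (3).

Likewise, the unit vectors $(\sqrt{\pi_A(a)/d}\,A_a)_a$ have inner products of modulus $|\operatorname{Tr}\mathcal A(I)|/d\le2\sigma$. For $\sigma\le1/4$ this gives
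$$N_d\le9^{nd^2}.\tag{5}$$

### B.2 Corner signatures

For real $d\times k$ matrices $U,V$, put
$$Z_{ab}=U^{\mathsf T}A_aB_bV,\qquad \mathcal L=\big[L_{ab}Z_{ab}\big]_{a,b}\in\mathbb C^{nk\times nk}.$$
The *signature* of $(\Theta,U,V)$ is
$$z=\big(\sqrt{\pi_C(c)}\;U^{\mathsf T}C_c^\dagger V\big)_c\in\mathbb C^{nk^2}.$$

**Lemma B.1** (Signatures are separated)**.** *Let $\Theta,\Theta'$ be inequivalent irreducible locked tuples, with signatures formed from $U,V$ and $U',V'$. Then*
$$|\langle z',z\rangle|\le\|\mathcal L\|\,\|U'\|_F\|V'\|_F+4\sigma^2\|UU'^{\mathsf T}\|_F\|VV'^{\mathsf T}\|_F.$$

*Proof.* Both tuples are locked, so
$$\langle z',z\rangle=\sum_{a,b}\pi_{AB}(a,b)\operatorname{Tr}(Z_{ab}Z_{ab}'^\dagger).$$
Substitute $\pi_{AB}=\pi_A\pi_B+\sqrt{\pi_A\pi_B}\,L$.

The first part equals $\langle\mathcal A^*(UU'^{\mathsf T}),\mathcal B(VV'^{\mathsf T})\rangle$, which Lemma 2 bounds.

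The second part equals $\operatorname{Tr}(X\mathcal LY)$. Here $X$ is the block row with blocks $\sqrt{\pi_A(a)}A_a'^\dagger U'$, and $Y$ is the block column with blocks $\sqrt{\pi_B(b)}V'^{\mathsf T}B_b'^\dagger$. Finally, $\|X\|_F=\|U'\|_F$ and $\|Y\|_F=\|V'\|_F$. ∎

The matrix $\mathcal L$ does not depend on $\Theta'$. One good choice of $U,V$ thus separates $\Theta$ from all other classes at once.

### B.3 Random corners

Let $k\le d\le n$ and $\kappa=k/d$. Let $U,V$ be independent, with independent $\mathcal N(0,1/d)$ entries.

**Lemma B.2** (Compression improves mixing)**.** *For every unitary tuple,*
$$\mathbb E\|\mathcal L\|=\mathcal O\big((\sigma\sqrt\kappa+1/d)\log n\big),$$
*with an absolute implied constant.*

*Proof.* For $D_1\times D_2$ matrices $M_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iM_i\Big\|\le\sqrt{2\log(D_1+D_2)}\ \max\{\|\mathrm{row}(M_i)\|,\|\mathrm{col}(M_i)\|\},$$
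where row and col denote horizontal and vertical concatenation (Tropp, 2015, Theorem 4.1.1).

Apply this to the entries of $U$, conditionally on $V$. Both concatenations are Gaussian series in the entries of $V$, so we can apply it again. This iteration goes back to Haagerup and Pisier (1993). All matrix dimensions are $n^{\mathcal O(1)}$. Hence $\mathbb E\|\mathcal L\|$ is at most $\mathcal O(\log n)$ times the largest of four norms, obtained by placing each of the two Gaussian indices on the row side or the column side.

Put $M_{abij}=L_{ab}(A_aB_b)_{ij}$, $g=\sqrt d\,U$ and $h=\sqrt d\,V$. The coefficient of $g_{ir'}h_{js'}$ in the entry $\mathcal L_{(a,r),(b,s)}$ is
$$d^{-1}M_{abij}\,\mathbf 1_{\{r=r'\}}\mathbf 1_{\{s=s'\}}.$$
Each of the four matrices is thus $d^{-1}$ times a Kronecker product of an arrangement of $M$ with arrangements of the two indicators. An indicator has norm $\sqrt k$ when its indices lie on the same side, and norm $1$ otherwise.

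| Rows; columns of $M$ | Norm of $M$ | Indicator factor | Total |
|---|---|---|---|
| $(a,i);\ (b,j)$ | $\le\sigma$ | $k$ | $\le\sigma\kappa$ |
| $a;\ (b,i,j)$ | $\le\sigma\sqrt d$ | $\sqrt k$ | $\le\sigma\sqrt\kappa$ |
| $(a,i,j);\ b$ | $\le\sigma\sqrt d$ | $\sqrt k$ | $\le\sigma\sqrt\kappa$ |
| $(a,j);\ (b,i)$ | $\le2$ | $1$ | $\le2/d$ |

It remains to justify the second column.

- The first arrangement is $\operatorname{diag}(A_a)(L\otimes I)\operatorname{diag}(B_b)$, whose norm is $\|L\|$.
- The second has Gram matrix with entries $(LL^{\mathsf T})_{aa'}\operatorname{Tr}(A_aA_{a'}^\dagger)$. Entrywise multiplication by a positive semidefinite matrix with diagonal $d$ increases the norm by a factor of at most $d$. The third is symmetric.
- The fourth has blocks $L_{ab}(A_aB_b)^{\mathsf T}$ of norm $|L_{ab}|$, so its norm is at most that of $[\,|L_{ab}|\,]$. This matrix is entrywise at most the sum of $\pi_{AB}/\sqrt{\pi_A\pi_B}$ and $\sqrt{\pi_A\pi_B}$, each of norm one. ∎

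**Lemma B.3** (Signature length)**.** *$\mathbb E\|z\|_2^2=\kappa k$ and $\operatorname{Var}\|z\|_2^2\le8\kappa^2$.*

*Proof.* Write $UU^{\mathsf T}=\kappa I+E$ and $VV^{\mathsf T}=\kappa I+F$. For a unitary $W$,
$$\|U^{\mathsf T}WV\|_F^2=\kappa^2d+\kappa\operatorname{Tr}E+\kappa\operatorname{Tr}F+\operatorname{Tr}(W^\dagger EWF).$$
The last three terms are centered and uncorrelated. Gaussian fourth moments give
$$\operatorname{Var}\operatorname{Tr}(HF)\le\frac{2k\|H\|_F^2}{d^2}\quad\text{for Hermitian }H,\qquad \mathbb E\|E\|_F^2=\frac{k(d+1)}d\le2k.$$
The variance is therefore at most $4\kappa^3+4\kappa^2\le8\kappa^2$. Averaging over $W=C_c^\dagger$ preserves the mean and this variance bound. ∎

### B.4 Proof of (2)

Let $k=\lceil K_0(d\sigma^2\log^2n+\log n)\rceil$ for a large absolute constant $K_0\ge18$. If $k>d$, then (5) already gives (2). Assume $k\le d$.

We have $\mathbb E\|U\|=\mathbb E\|V\|\le1+\sqrt\kappa\le2$. By the Markov and Chebyshev inequalities, each of the following four conditions fails with probability at most $1/10$:
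$$\|U\|\le20,\qquad\|V\|\le20,\qquad\|\mathcal L\|\le10\,\mathbb E\|\mathcal L\|,\qquad\tfrac12\kappa k\le\|z\|_2^2\le\tfrac32\kappa k.$$
For each representative, choose its own $U,V$ satisfying all four.

The choice of $k$ gives $\sigma\log n\le\sqrt{\kappa/K_0}$ and $(\log n)/d\le\kappa/K_0$. Lemma B.2 then gives $\|\mathcal L\|=\mathcal O(\kappa/\sqrt{K_0})$. For two different classes, Lemma B.1 yields
$$|\langle z',z\rangle|\le400\,k\|\mathcal L\|+4\cdot400^2\sigma^2k\le\tfrac14\kappa k$$
when $K_0$ is large. Hence $\|z-z'\|_2^2\ge\frac12\kappa k$.

All signatures lie in the ball of squared radius $\frac32\kappa k$ in $\mathbb C^{nk^2}$. Therefore
$$N_d\le(1+2\sqrt3)^{2nk^2}\le20^{nk^2}.\qquad∎$$

## C Counting permutation solutions

Let $\Omega_1$ satisfy Lemma 5(1) with $\varepsilon=1$, and suppose $n$ is large and $\Delta\ge n^{1/3}$. Put $q=K_2\log n/\Delta\le1$, where $K_2$ is a large absolute constant. Implied constants in the proof of Lemma C.1 do not depend on $K_2$.

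**Lemma C.1** (Sampled links stay connected)**.** *Partition each side of a link graph into classes, so that no two vertices of one class have a common neighbor. Keep the classes on the two sides independently with probabilities $q_1,q_2\in[q,1]$. With probability at least $1-n^{-2}$, the induced subgraph is nonempty and connected.*

*Proof.* The neighbors of a vertex lie in different classes, so the number kept is binomial. Except with probability $\mathcal O(n^{-4})$, every vertex keeps at least half its expected number of neighbors.

At most $n$ edges meet a class, so its marginal mass is $\mathcal O(1/\Delta)$. The edges between two classes form a matching. Thus every class-by-class block of the link matrix $L$ has norm $\mathcal O(1/\Delta)$.

We use the following consequence of the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). Let $M$ have at most $n$ rows, and keep its column groups $M_j$ independently with probability $q'$. Then, with probability at least $1-n^{-5}$,
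$$\|M_{\rm kept}\|^2=\mathcal O\big(q'\|M\|^2+\log n\cdot\max_j\|M_j\|^2\big).$$

Apply its transpose to the rows within each column class. After row sampling, every column class has squared norm $\mathcal O(q_1\sigma^2+\log n/\Delta^2)$. Sampling the columns then gives
$$\frac{\|L_{\rm kept}\|^2}{q_1q_2}=\mathcal O\Big(\frac{\sigma^2}{q_1}+\frac{\sigma^2\log n}{q_2}+\frac{\log^2n}{\Delta^2q_1q_2}\Big)=\mathcal O(1/K_2).$$

By the degree bounds, the normalized biadjacency matrix of the subgraph is within $2\|L_{\rm kept}\|/\sqrt{q_1q_2}<1$ of a rank-one matrix. Its second singular value is below one, so the subgraph is connected. ∎

**Proposition C.2.** *At most $\exp(\mathcal O(n^2\log^3n/\Delta^2))$ gauge classes contain a tuple of $n\times n$ permutation matrices that is locked on $\Omega_1$ and satisfies $\operatorname{Tr}(C_c^\dagger C_{c'})=0$ for all $c\ne c'$.*

*Proof.* View the slices as bijections between three $n$-point sets:
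$$A_a:V_2\to V_1,\qquad B_b:V_3\to V_2,\qquad C_c:V_1\to V_3.$$
The trace condition says that for every $(u,w)\in V_1\times V_3$ there is exactly one $c$ with $C_cu=w$.

**Choosing a subtable.** Sample $S_1\subseteq V_1$ and $S_3\subseteq V_3$, keeping points independently with probability $q$. Consider two kinds of induced subgraphs.

- For $v\in V_2$, restrict the $AB$ link to the $a$ with $A_av\in S_1$ and the $b$ with $B_b^{-1}v\in S_3$. The classes are the fibers of $a\mapsto A_av$ and $b\mapsto B_b^{-1}v$. On an edge, $C_{ab}A_av=B_b^{-1}v$. Since the output symbol joining two points is unique, two vertices of one class have no common neighbor.
- For $w\in V_3$, restrict the $BC$ link to all $b$ and the $c$ with $C_c^{-1}w\in S_1$. Here the classes are singletons.

By Lemma C.1 and Markov's inequality, we can fix $S_1,S_3$ of size at most $4qn$ for which all $2n$ subgraphs are nonempty and connected. Record the array that lists, for each $(u,w)\in S_1\times S_3$, the symbol $c$ with $C_cu=w$. There are at most $(n+1)^2n^{16q^2n^2}$ such arrays, which is the claimed bound.

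**Reconstructing the tuple.** It remains to show that the array and $\Omega_1$ determine the tuple up to renaming points. Each step below builds a graph from the data already known. Its nodes name points, and adjacent nodes name the same point. Throughout, $(a,b,c)$ ranges over $\Omega_1$.

1. For $u\in S_1$ and $w\in S_3$, let $(u,a)$ name $A_a^{-1}u$ and let $(w,b)$ name $B_bw$. Join them when $C_cu=w$. The nodes naming $v$ form the sampled $AB$ link at $v$. The components are thus the points of $V_2$, and we learn every $A_a^{-1}$ on $S_1$.
2. For $u\in S_1$ and $v\in V_2$, let $(u,c)$ name $C_cu$ and let $(v,b)$ name $B_b^{-1}v$. Join them when $A_a^{-1}u=v$. The nodes naming $w$ form the sampled $BC$ link at $w$. The components are the points of $V_3$, and we learn every $B_b$.
3. For $v\in V_2$ and $w\in V_3$, let $(v,a)$ name $A_av$ and let $(w,c)$ name $C_c^{-1}w$. Join them when $B_bw=v$. The nodes naming any one point form the full $CA$ link, which is connected. The components are the points of $V_1$, and we learn every $A_a$ and $C_c$. ∎

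## D Proof for random triangular groups

Put $\Delta=m/n$, which lies between a positive power of $n$ and $\sqrt n$. Regard the first half of the relators as a system $\Omega_1$ of triples on the $n$ letters, that is, the generators and their inverses.

With high probability all marginals of $\Omega_1$ are $(1+o(1))/n$. Each expected link matrix is within $\mathcal O(\Delta/n)$, in operator norm, of a multiple of the all-ones matrix. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the deviation from expectation by $\mathcal O(\sqrt{\Delta\log n})$. Hence $\sigma^2=\mathcal O(\log n/\Delta)$ with high probability.

Let $d=\lfloor\eta\Delta^{3/2}/\log^3n\rfloor$, which is at most $n$. By (2), the number of irreducible classes of width at most $d$ is $\exp(\mathcal O(\eta^2m)+o(m))$.

Take such a class other than the trivial tuple $(1,1,1)$. Lemma 2 gives $\|\sum_a\pi_A(a)A_a\|\le2\sigma$. The mean of $T_{abc}$ over independent $a\sim\pi_A$ and uniform $b,c$ is therefore $o(1)$. As in Lemma 3, the tuple violates a fraction $\frac12-o(1)$ or more of all triples, and hence at least a third of the cyclically reduced ones. It survives the remaining relators with probability at most $(2/3)^{\lfloor m/2\rfloor}$. For small $\eta$, with high probability no such class survives.

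A unitary representation $\rho$ of dimension at most $d$ gives the locked tuple $A_x=B_x=C_x=\rho(x)$. All its summands are trivial, so $\rho(x)$ is one matrix $W$ for every letter $x$. Inverse letters give $W^2=I$, and any relator gives $W^3=I$. Hence $W=I$. ∎
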